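# Influence Maximization with ε-Almost Linear Threshold Functions on Undirected Networks: The Exact Approximation Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Chen, Sun and Zhang showed that influence maximization is hard to approximate when $n^\gamma$ of the $n$ nodes have $\varepsilon$-almost submodular threshold functions. Their hard instances are directed, whereas two of their three test networks are undirected, with threshold functions close to the fraction of active neighbors. We determine the approximation exponent in the latter setting. The graph is simple and undirected, $\ell\le n^\gamma$ nodes have threshold functions between $1-\varepsilon$ times that fraction and the fraction itself, and the other nodes use the fraction exactly. For every fixed $\varepsilon\in(0,1)$ and $\gamma\in(0,1]$, the exponent is
$$\kappa(\gamma)=\min\Big\{\frac{3\gamma}{4},\ \frac{1+\gamma}{3}\Big\}.$$
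We first show that no polynomial-time algorithm has ratio $1/n^{\kappa(\gamma)-\delta}$ for any $\delta>0$, unless NP = RP. We then show that greedy selection on the linear lower bounds has ratio $1/n^{\kappa(\gamma)}$ up to a logarithmic factor. In particular, the exponent is $2/3$ when every node may be non-submodular. For the same networks, we also replace the factor $(1-\varepsilon)^\ell$ in the known guarantee by $(1-n^{-2})(1-\varepsilon)^{O(\sqrt\ell\log n)}$.

## 1 Introduction

Influence maximization asks for $k$ seed nodes that start the largest expected cascade in a social network [1]. If every threshold function is submodular, so is the influence spread [2], and the greedy algorithm has ratio $1-1/e$ [3].

Li, Chen, Sun and Zhang [4] studied networks in which $\ell$ of the threshold functions are only within a factor $1-\varepsilon$ of submodular ones. Their algorithms Galg-L and Galg-U run the greedy algorithm on the submodular lower and upper bounds, and have ratio $(1-1/e)(1-\varepsilon)^\ell$. For $\ell=n^\gamma$ they proved that ratio $1/n^{\gamma/c}$ is NP-hard, where $c>3$ grows without bound as $\varepsilon\to0$.

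Neither result says much about their own experiments. The NetHEPT and DBLP networks are undirected, and each threshold function is the fraction of active neighbors or a slightly depressed version of it. The hardness proof uses directed gates, so it does not apply. The guarantee does apply, but is negligible with thousands of non-submodular nodes. How well can influence maximization be approximated on networks of this kind?

We call such networks *$\varepsilon$-almost linear*. We show that for fixed $\varepsilon$ and at most $n^\gamma$ non-submodular nodes, the optimal exponent is $\kappa(\gamma)$, assuming NP $\ne$ RP. It does not depend on $\varepsilon$, and it changes slope at $\gamma=4/5$. Galg-L attains it for every $\gamma$. For $\gamma=1$, it is enough to rank the nodes by their influence after one round.

Since $\kappa(\gamma)\ge2\gamma/3$, our hardness exponent exceeds that of [4], although our class of networks is much smaller. Our reduction is randomized, so it needs NP $\ne$ RP rather than P $\ne$ NP. We also show that Galg-L and Galg-U have ratio $1-1/e-o(1)$ on these networks whenever $\varepsilon\sqrt\ell\log n\to0$. The bound in [4] needs $\varepsilon\ell\to0$.

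**Related Work.** Schoenebeck and Tao [5] prove $n^\tau$-hardness when all nodes share a fixed 2-quasi-submodular function of the number of active neighbors. Their function is not normalized by degree, and $\tau$ depends on it. Horel and Singer [6] give query lower bounds when the objective itself is almost submodular. Optimizing submodular bounds in place of the objective is the sandwich method of Lu, Chen and Lakshmanan [7].

For exactly linear thresholds on undirected graphs, Schoenebeck and Tao [8] prove constant-factor hardness, and Schoenebeck, Tao and Yu [9] analyze the greedy algorithm using random walks. We use two known facts about linear thresholds: the expansion of influence into simple paths [1, 10], and the bound on the influence of a node by its degree plus one [11, 8].

We also use a birthday bound for random walks. A bound of this kind for reversible chains is due to Nazarov and Peres, as reported by Kim, Montenegro, Peres and Tetali [12]. For completeness we prove the version we need.

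## 2 Preliminaries

Throughout, $G=(V,E)$ is a simple undirected graph with $n$ nodes, none of them isolated. Node $v$ has neighborhood $N(v)$ and degree $d(v)$. Logarithms are to base 2.

**Definition 1** (General Threshold Model [1]). *Each node $v$ has a monotone function $f_v:2^{N(v)}\to[0,1]$ with $f_v(\emptyset)=0$, and an independent threshold $\theta_v$ uniform in $[0,1]$. The seeds start active. In each round, $v$ becomes active if $f_v(A\cap N(v))\ge\theta_v$, where $A$ is the current active set. The spread $\sigma(S)$ is the expected final number of active nodes for seed set $S$.*

We abbreviate $f_v(A\cap N(v))$ to $f_v(A)$. A randomized algorithm has ratio $\alpha$ if, with probability at least $1/2$, it returns at most $k$ seeds with spread at least $\alpha\max_{|S|\le k}\sigma(S)$.

**Definition 2** ($\varepsilon$-Almost Linear Network). *A network is $\varepsilon$-almost linear if it comes with a set $B$ of $\ell\ge1$ nodes such that $f_v(T)=|T|/d(v)$ for $v\notin B$, and*
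$$(1-\varepsilon)\frac{|T|}{d(v)}\le f_v(T)\le\frac{|T|}{d(v)}\qquad\text{for }v\in B.$$
*It is $(\gamma,\varepsilon)$-almost linear if also $\ell\le n^\gamma$.*

Both experimental functions of [4], called $\varepsilon$-AS-1 and $\varepsilon$-AS-2, satisfy these bounds.

**Definition 3** (Cutoff Function). *Node $v$ has a cutoff function with cutoff $J$ and dip $\varepsilon$ if $f_v(T)=\varphi_v(|T|)/d(v)$, where $\varphi_v(j)=(1-\varepsilon)j$ for $j<J$ and $\varphi_v(j)=j$ for $j\ge J$.*

The function $\varepsilon$-AS-2 has cutoff 3.

Let $\underline\sigma$ and $\overline\sigma$ be the spreads when all nodes of $B$ use their lower and upper bounds, respectively. Then $\underline\sigma\le\sigma\le\overline\sigma$, and both bounds are linear threshold spreads. Galg-L and Galg-U maximize $\underline\sigma$ and $\overline\sigma$ within a factor $1-1/e$. As usual, we omit the arbitrarily small loss from estimating spreads by sampling.

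In a linear threshold model, the final active set has the following description [1]. Each node independently points to at most one neighbor, chosen with probability equal to that neighbor's weight. A node is active exactly when its pointers lead to a seed. Thus, under $\overline\sigma$, node $v$ is active with the probability that a simple random walk from $v$ reaches $S$ before repeating a node.

For a simple path $\omega=(v_0,\dots,v_t)$ with $t\ge0$, put
$$\mathrm{wt}(\omega)=\prod_{i<t}\frac1{d(v_i)},\qquad \beta(\omega)=|\{i<t:v_i\in B\}|.$$
Let $\mathcal P(S)$ be the set of simple paths whose last node, and no other, lies in $S$. Then
$$\overline\sigma(S)=\sum_{\omega\in\mathcal P(S)}\mathrm{wt}(\omega),\qquad \underline\sigma(S)=\sum_{\omega\in\mathcal P(S)}(1-\varepsilon)^{\beta(\omega)}\,\mathrm{wt}(\omega).\tag{1}$$

## 3 Inapproximability on Almost Linear Networks

**Theorem 1.** *Fix $\varepsilon\in(0,1)$, $\gamma\in(0,1]$ and $\delta>0$. Unless NP = RP, no randomized polynomial-time algorithm has ratio $1/n^{\kappa(\gamma)-\delta}$ on all $(\gamma,\varepsilon)$-almost linear networks. This holds even if every node of $B$ has a cutoff function with dip $\min\{\varepsilon,1/10\}$ and a node-dependent cutoff.*

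We first outline the construction, ignoring factors that are small powers of $n$. It has three parts.

- The *core* is a random graph with $N$ nodes and degree $d$, where $N^{3/4}\le d\le N$.
- The *hubs* are adjacent to large parts of the core and encode a clique problem. The budget buys about $d/\sqrt N$ of them.
- The *funnel* is a sequence of random graphs of increasing size and decreasing degree, attached to the core. Its last level has $\ell\approx d^2/\sqrt N$ nodes with $N/d$ leaves each, so $n\approx d\sqrt N$.

If the seeds encode a clique, the core passes its cutoffs and becomes exactly linear. Activity then accumulates until a constant fraction of the core is active, and the funnel levels pass their cutoffs one after another. Otherwise the dips keep the cascade subcritical, and only about $\sqrt N$ nodes become active. The gap is $d\approx(n\ell)^{1/3}$. The core nodes also belong to $B$, so we need $N\le\ell$. This causes the change of slope at $\gamma=4/5$.

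We reduce from the following problem. The input is the complement $H$ of a cubic graph on $m$ vertices and an integer $r$ with $m/4\le r\le m$. The question is whether $H$ has an $r$-clique. Independent Set is NP-complete on cubic graphs [13], and every cubic graph has an independent set of size at least $m/4$, so this problem is NP-complete. The next lemma is proved in Appendix A.

**Lemma 2.** *Fix $\varepsilon\in(0,1/10]$ and integers $Q\ge8$ and $R\ge2Q$. Let $m$ be large and put $b=m^3$. From $(H,r)$ one can sample in polynomial time an $\varepsilon$-almost linear network with cutoff functions of dip $\varepsilon$, with*
$$n=\Theta(b^{3R-Q}),\qquad \ell=\Theta(b^{3R-2Q}),\qquad k\le b^R.$$
*There is also a polynomial-time map $\Gamma$ from seed sets to vertex sets of $H$, such that:*

*(a) If $H$ has an $r$-clique, then with probability at least $1/20$ some $k$ seeds have spread $\Omega(n)$.*

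*(b) With probability $1-o(1)$, every set $S$ of at most $k$ seeds for which $\Gamma(S)$ is not an $r$-clique has spread $O(b^{R+4})$.*

*Proof of Theorem 1.* We may assume $\varepsilon\le1/10$. Take the network of Lemma 2 and add disjoint edges with linear endpoints until $n\ge\ell^{1/\gamma}$. These edges contribute at most $2k$ to any spread. With $x=Q/R$, the gap between (a) and (b) is $\Omega(b^{2R-Q-4})=\Omega(n^c)$, where
$$c=\frac{2-x-4/R}{\max\{3-x,\ (3-2x)/\gamma\}}.$$
Let $R\to\infty$ and $x\to\min\{1/2,\ 3(1-\gamma)/(2-\gamma)\}$. Then $c\to3\gamma/4$ if $\gamma\le4/5$, and $c\to(1+\gamma)/3$ if $\gamma\ge4/5$. So we can fix $Q$ and $R$ with $c>\kappa(\gamma)-\delta$.

Run the supposed algorithm, and accept if its output $S$ gives an $r$-clique $\Gamma(S)$. This never accepts a no-instance. It accepts a yes-instance with probability at least $1/40-o(1)$. Hence NP = RP. $\square$

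## 4 Approximation Algorithms

We first improve the exponential guarantee of [4], which matters when $\varepsilon$ is small. We then prove a polynomial guarantee that matches Theorem 1. Both use the following birthday bound, proved in Appendix B.

**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $I\subseteq V$, start a simple random walk at any node, and let $Y$ be the number of nodes of $I$ it visits before it first repeats a node. Then*
$$\mathbb E\,Y\le C\sqrt{|I|}\log n\qquad\text{and}\qquad\Pr\big[Y>C\sqrt{|I|}\log n\big]\le n^{-3}.$$

### 4.1 Approximation with Small $\varepsilon$

**Theorem 4.** *On $\varepsilon$-almost linear networks, Galg-L and Galg-U have ratio $(1-1/e)(1-n^{-2})(1-\varepsilon)^{C\sqrt\ell\log n}$.*

*Proof.* Put $t=C\sqrt\ell\log n$ and let $S\ne\emptyset$. By Lemma 3 with $I=B$, the paths of $\mathcal P(S)$ with $\beta>t$ have total weight at most $n\cdot n^{-3}\le n^{-2}\overline\sigma(S)$. By (1),
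$$\underline\sigma(S)\ge(1-n^{-2})(1-\varepsilon)^t\,\overline\sigma(S).$$
Since $\underline\sigma\le\sigma\le\overline\sigma$, a $(1-1/e)$-approximation for either bound has the stated ratio for $\sigma$. $\square$

### 4.2 Approximation with Arbitrary $\varepsilon$

**Theorem 5.** *On $\varepsilon$-almost linear networks, Galg-L has ratio $\Omega((1-\varepsilon)/\rho)$, where*
$$\rho=\min\big\{\ell^{3/4}\log^{1/2}n,\ (n\ell\log^2n)^{1/3}\big\}$$
*and the implied constant is absolute. If $\ell\le n^\gamma$, then $\rho\le n^{\kappa(\gamma)}\log n$.*

We will show that $\max\overline\sigma$ and $\max\underline\sigma$ differ by a factor $O(\rho/(1-\varepsilon))$. This is false for directed graphs. On a directed path of $\ell$ nodes of $B$, one seed can have upper spread $\ell$, while every seed has lower spread at most $1/\varepsilon$.

Let $\sigma_1(S)$ be the total weight of the paths in $\mathcal P(S)$ with $\beta\le1$. By (1), $\underline\sigma\ge(1-\varepsilon)\sigma_1$. For $x\ge1$, define
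$$W(u)=\overline\sigma(\{u\}),\qquad Z=\overline\sigma(B),\qquad \Sigma_x=\sum_{u\in B:\ W(u)>x}W(u).$$

We need the known inequality [11, 8]
$$W(u)\le d(u)+1\le 2d(u).\tag{2}$$
To see it, take a simple path $\omega$ of positive length ending at $u$. Then $\mathrm{wt}(\omega)/d(u)$ is the probability that a walk from $u$ follows $\omega$ backwards and then reverses its last step. These events are disjoint for different $\omega$.

The first lemma limits the total influence of the highly influential nodes of $B$.

**Lemma 6.** $\Sigma_x\le\min\{CZ\sqrt\ell\log n,\ (CZ\log n)^2/x\}$.

*Proof.* Let $I=\{u\in B:W(u)>x\}$. Then $\Sigma_x$ is the total weight of all simple paths ending in $I$. Cut each such path at its first node in $B$. The first pieces lie in $\mathcal P(B)$, which has total weight $Z$. From any cut node, the second pieces have total weight at most $C\sqrt{|I|}\log n$ by Lemma 3. Hence $\Sigma_x\le CZ\sqrt{|I|}\log n$. Now use $|I|\le\ell$ and $|I|\le\Sigma_x/x$. $\square$

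The second lemma shows that these nodes are the only obstacle to comparing $\overline\sigma$ with $\sigma_1$.

**Lemma 7.** *For every $S\subseteq V$ and $x\ge1$,*
$$\overline\sigma(S)\le4x\,\sigma_1(S)+\frac{|S|}{x}\,\Sigma_x.$$

*Proof.* Fix $s\in S$. For $v\notin S$, let $q(v)$ be the total weight of the paths in $\mathcal P(S)$ from $v$ to $s$ that have no internal node in $B$. Put $M_s=1+\sum_{v\notin S}q(v)$. All these paths have $\beta\le1$, so $\sum_{s\in S}M_s\le\sigma_1(S)$.

Call a node $w\in N(s)\setminus S$ *strong* if $q(w)>1/x$, and *weak* otherwise. There are at most $xM_s$ strong nodes. We cover the paths of $\mathcal P(S)$ that end at $s$ by three groups.

*Paths with $\beta=0$.* Their total weight is at most $M_s$.

*Paths that enter $s$ from a strong node.* By (2), those entering from $w$ have total weight at most $W(w)/d(w)\le2$. The group has weight at most $2xM_s$.

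*Paths with $\beta\ge1$ that enter $s$ from a weak node.* Let $q'(u)$ be the part of $q(u)$ contributed by paths entering from a weak node. We claim that $q'(u)\le1/x$. Cut each of these paths at its first weak node $w$, which may be $u$ itself. The first pieces describe disjoint events for a walk from $u$, so their total weight is at most 1. For each first piece, the second pieces have total weight at most $q(w)\le1/x$. This proves the claim.

Now cut each path of the third group at its last node of $B$ before $s$. The group has weight at most $\sum_{u\in B\setminus S}W(u)q'(u)$. Terms with $W(u)\le x$ contribute at most $xM_s$, since $q'\le q$. By the claim, the other terms contribute at most $\Sigma_x/x$.

The three groups have total weight at most $(1+3x)M_s+\Sigma_x/x$. Summing over $s\in S$ proves the lemma. $\square$

*Proof of Theorem 5.* Let $M=\max_{|T|\le k}\sigma_1(T)$. Partition $B$ into $\lceil\ell/k\rceil$ parts of size at most $k$. Each path of $\mathcal P(B)$ has $\beta=0$ and lies in $\mathcal P(T)$ for the part $T$ containing its last node. Therefore $Z\le\lceil\ell/k\rceil M$. Also $Z\le n$.

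Let $|S|\le k$. If $k>\ell$, note that a walk following a path with $\beta\ge1$ reaches $B$ before repeating a node. Hence $\overline\sigma(S)\le\sigma_1(S)+Z\le2M$.

If $k\le\ell$, then $kZ\le2\ell M$, and Lemmas 6 and 7 give
$$\overline\sigma(S)\le M\Big(4x+2\min\Big\{\frac{C\ell^{3/2}\log n}{x},\ \frac{C^2n\ell\log^2n}{x^2}\Big\}\Big).$$
Taking $x=\rho$ gives $\overline\sigma(S)=O(\rho M)$.

In both cases the optimal spread is $O(\rho M)$. The output $S^{L}$ of Galg-L satisfies $\sigma(S^{L})\ge\underline\sigma(S^{L})\ge(1-1/e)(1-\varepsilon)M$. $\square$

When $\gamma=1$, a linear-time algorithm already has the optimal exponent. Let $\mu(s)=1+\sum_{w\in N(s)}1/d(w)$, the linear threshold influence of $s$ after one round.

**Corollary 8.** *Every node $s$ satisfies $\overline\sigma(\{s\})=O\big((n\,\mu(s)\log n)^{2/3}\big)$. On $\varepsilon$-almost linear networks, choosing the $k$ nodes with largest $\mu$ has ratio $\Omega\big((1-\varepsilon)/(n\log n)^{2/3}\big)$.*

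*Proof.* The function $\overline\sigma$ does not depend on $B$, so we may apply Lemmas 6 and 7 with $B=V$. Then $Z=n$ and $\sigma_1(\{s\})=\mu(s)$. Taking $x=(n^2\log^2n/\mu(s))^{1/3}\ge1$ gives the first claim.

It follows that $\sigma(S)=O((n\log n)^{2/3})\sum_{s\in S}\mu(s)$ for every $S$. The first round of the cascade alone gives, for every $T$,
$$\sigma(T)\ge|T|+(1-\varepsilon)\sum_{v\notin T}\frac{|N(v)\cap T|}{d(v)}\ge\frac{1-\varepsilon}2\sum_{s\in T}\mu(s).$$
The chosen set maximizes the last sum. $\square$

## 5 Conclusion and Future Work

We determined the approximation exponent of influence maximization on undirected $(\gamma,\varepsilon)$-almost linear networks for every fixed $\varepsilon\in(0,1)$, assuming NP $\ne$ RP. Galg-L attains it. These are worst-case results, so an explanation of the good behavior observed in [4] must use more than undirectedness and closeness to linear thresholds.

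Two questions remain open. Our reduction uses large, node-dependent cutoffs, and the exponent may be smaller if all nodes of $B$ use exactly $\varepsilon$-AS-1 or $\varepsilon$-AS-2. Also, when $\varepsilon=n^{-a}$ and $\gamma=1$, Theorem 4 gives ratio $1-1/e-o(1)$ for $a>1/2$, but we have not determined the exponent for $0<a\le1/2$.

## Supplementary Material

## A Missing Proof of Lemma 2

Asymptotics are for $m\to\infty$ with $\varepsilon,Q,R$ fixed, and "w.h.p." means with probability $1-o(1)$. Besides Chernoff bounds, we use two standard inequalities.

- **DKW** [14]. Take $M$ independent uniform variables in $[0,1]$. With probability at least $1-2e^{-2t^2/M}$, for every $x\in[0,1]$ the number that are at most $x$ is within $t$ of $xM$.
- **Freedman** [15]. Suppose indicators are revealed in sequence and their conditional means always sum to at most $\nu$. Then their sum exceeds $\nu+t$ with probability at most $e^{-t^2/(2(\nu+t))}$.

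### A.1 The network

The graph $H$ is $\Delta$-regular with $\Delta=m-4$. It has $F=m\Delta/2<b$ edges, and $r\Delta\ge F/2$. Put
$$K=b^{R-Q+3},\qquad k=rK,\qquad L=R-Q+1,\qquad \Psi=(1-\varepsilon)r\Delta K+\varepsilon r(r-1)K\le m^2K.$$

**Levels.** The core is $V_0$, and the funnel is $V_1\cup\dots\cup V_L$. The parameters are as follows.

| Level | Size $n_i$ | Inner degree $d_i$ | Degree $p_i$ to each adjacent level |
|---|---|---|---|
| $i=0$ | $b^{2R}$ | $b^{2R-Q}$ | $b^{R-Q}$ |
| $1\le i\le L$ | $b^{2R-Q-1+i}$ | $b^2p_i$ | $b^{R+1-i}$ |

Note that $n_ip_i=b^{3R-Q}$ and $p_i\ge b^Q$ for all $i$. Independently, join each pair inside $V_i$ with probability $d_i/n_i$, and each pair in $V_i\times V_{i+1}$ with probability $p_i/n_{i+1}=p_{i+1}/n_i$. Attach $p_L=b^Q$ leaves to every node of $V_L$.

**Hubs.** Fix a partition of the core into $b^2$ equal *classes*, and label $F$ of them by the edges of $H$. For each vertex $a$ of $H$, create $K$ hubs. Join them to all nodes in the classes of the edges at $a$. Let $\Gamma(S)$ be the set of vertices with at least $(1-\frac1{2m})K$ hubs in $S$.

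**Threshold functions.** Hubs and leaves are linear, and $B=V_0\cup\dots\cup V_L$. Nodes in labelled classes have cutoff $2K$. The other core nodes have cutoff
$$J_0=(\Psi/\varepsilon-K/2)/b^2\le K/b.$$
For $i\ge1$, nodes of $V_i$ have cutoff $J_i=a_ip_i$, where $a_i=3^{1-i}/11$. The values of $n$, $\ell$ and $k$ are as claimed.

Define
$$z=\lfloor b^{Q-2}(\Psi/\varepsilon-K)\rfloor\le b^{Q-1}K=b^{R+2},\qquad z'=bK.$$
A set $P\subseteq B$ is *small* if it has at most $z$ core nodes and at most $z'$ funnel nodes. A node of $V_i$, for $i\ge0$, is *crowded* by $P$ if it has at least $J_i$ neighbors in $P$.

**Lemma 9.** *W.h.p. the graph has the following properties.*

*(G1) Each node of $V_i$ has $(1\pm b^{-3})d_i$ neighbors in $V_i$ and $(1\pm b^{-3})p_i$ in each adjacent level. Each core node has $(1\pm b^{-3})d_0/b^2$ neighbors in each class.*

*(G2) Two distinct core nodes have at most $2d_0^2/n_0$ common neighbors in the core.*

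*(G3) Every small set crowds fewer than $K$ nodes of each level.*

*Proof.* The counts in (G1) and (G2) are binomial with means $\Omega(b^8)$, so Chernoff bounds suffice.

For (G3), fix a small set $P$ and a set $T\subseteq V_i$ of size $K$. If all of $T$ is crowded, then $X=\sum_{v\in T}|N(v)\cap P|$ is at least $KJ_i$. The variable $X$ is a sum of independent variables in $[0,2]$, one for each possible edge.

If $i=0$, then
$$\mathbb EX/K\le zb^{-Q}+z'b^{-R}\le J_0-K/(3b^2).$$
Since $J_0\le K/b$, we get $\Pr[X\ge KJ_0]\le e^{-\Omega(K^2/b^3)}$.

If $i\ge1$, then
$$\mathbb EX/K\le zp_i/n_0+z'd_i/n_1\le(b^{2-R}+b^{6-R})p_i\le J_i/2,$$
so $\Pr[X\ge KJ_i]\le e^{-\Omega(Kp_i)}$.

Both probabilities are $e^{-\Omega(b^QK)}$, because $R\ge2Q$. There are only $e^{O(b^{Q-1}K\log b)}$ pairs $(P,T)$, so a union bound applies. $\square$

### A.2 A clique starts a large cascade

Seed all hubs of an $r$-clique, and let $A$ be the final active set. For a core node $v$, let $h_v\in\{0,K,2K\}$ be its number of seeded neighbors. Write $\operatorname{avg}$ for the average over the core. Then
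$$\operatorname{avg}h_v=\frac{r\Delta K}{b^2}\ge\frac{FK}{2b^2},\qquad\operatorname{avg}\varphi_v(h_v)=\frac\Psi{b^2}.$$
In this subsection, probabilities are over both the graph and the thresholds.

**Step 1: the core passes its cutoffs.** For every integer $0\le y<2K$,
$$\operatorname{avg}\varphi_v(h_v+y)\ge y+\frac{\varepsilon K}{2b^2}.\tag{3}$$
If $y<J_0$, use $\varphi_v(h_v+y)\ge\varphi_v(h_v)+(1-\varepsilon)y$. The average is then at least $y+\Psi/b^2-\varepsilon J_0$, which is the right side of (3). If $y\ge J_0$, the dip affects only labelled classes and costs at most $2\varepsilon K$ per node. The average is then at least $y+(\frac12-2\varepsilon)FK/b^2$, which also suffices.

Fix a graph satisfying (G1). All core degrees are at most $\bar d=(1+2b^{-3})d_0$. Let
$$Y_y=\{u\in V_0:\theta_u\le\varphi_u(h_u+y)/\bar d\}.$$
The number of neighbors that a given core node has in $Y_y$ is a sum of independent indicators. Its mean is $(1\pm O(b^{-3}))\operatorname{avg}\varphi_v(h_v+y)=O(K)$. It falls $K/b^3$ below its mean with probability $e^{-\Omega(K/b^6)}$. So by (3), w.h.p. every core node has more than $y$ neighbors in $Y_y$, for every $y<2K$.

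If every core node has at least $y$ core neighbors in $A$, then $Y_y\subseteq A$, so every core node has at least $y+1$. By induction, every core node has at least $2K$. Thus w.h.p.
$$f_v(A)=|N(v)\cap A|/d(v)\qquad\text{for all }v\in V_0.\tag{4}$$

**Step 2: a constant fraction of the core becomes active.** For $v\in V_0$, let $D_v$ be $2p_0$ plus the number of its core and hub neighbors. Consider an auxiliary linear process on the core with the same thresholds. In it, $v$ activates when $h_v$ plus its number of active core neighbors is at least $\theta_vD_v$. Let $A_0$ be its final set. Property (G1) gives $D_v\ge d(v)$, so (4) implies $A_0\subseteq A$.

Fix a graph satisfying (G1) and (G2), and consider the following walk. At $u$, it *succeeds* with probability $h_u/D_u$, moves to each core neighbor with probability $1/D_u$, and otherwise *fails*. Success and failure both stop the walk. By the pointer description in Section 2, $\Pr[v\in A_0]$ is the probability that the walk from $v$ succeeds before repeating a node.

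Put $\alpha=FK/(b^2d_0)=Fb^{1-R}$. The walk stops at its initial node with probability $o(1)$. By (G1), each move leads to a nearly uniform class, whatever the past. So the walk succeeds at the new node with probability at least $(\frac12-o(1))\alpha$, and stops there with probability at most $(2+o(1))\alpha$. Here we used $p_0=K/b^3$. If repeats are ignored, the walk therefore succeeds with probability at least $\frac14-o(1)$. It stops within $\tau=b^{R-1}$ moves with probability $1-e^{-\Omega(F)}$.

The walk is an initial segment of a simple random walk $X_0,X_1,\dots$ on the core. Condition on $X_0,\dots,X_{j-2}$. By (G1), $X_j=X_{j-2}$ with probability $O(1/d_0)$. By (G2), $X_j$ equals any other given node with probability $O(1/n_0)$. Also $X_j\ne X_{j-1}$. So a repeat within $\tau$ moves has probability $O(\tau/d_0+\tau^2/n_0)=o(1)$.

Averaging over the graph gives $\mathbb E|A_0|\ge n_0/5$. Hence $|A_0|\ge n_0/10$ with probability at least $1/9$.

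**Step 3: the cascade crosses the funnel.** The set $A_0$ is independent of the edges between $V_0$ and $V_1$. Given $|A_0|\ge n_0/10$, w.h.p. every node of $V_1$ therefore has at least $p_1/11=J_1$ neighbors in $A_0$.

For $i\ge1$ we have $\sqrt{d_i\log b}=o(p_i)$ and $b^{-3}d_i=o(p_i)$. So by DKW and (G1), the following holds w.h.p. for all $i\ge1$, $v\in V_i$ and $x\in[0,1]$. Among the nodes with threshold at most $x$, node $v$ has at least $xd_i-o(p_i)$ neighbors in $V_i$ and at least $xp_i-o(p_i)$ in $V_{i-1}$.

Suppose every node of $V_i$ has at least $J_i=a_ip_i$ neighbors in $A\cap V_{i-1}$, and so has passed its cutoff. Let $v$ minimize $f_v(A)$ over $V_i$, and call the minimum $x$. Every node of $V_i$ with threshold at most $x$ is active. Hence
$$x\big(d_i+2p_i+o(p_i)\big)\ge x\,d(v)=|N(v)\cap A|\ge a_ip_i+xd_i-o(p_i).$$
This gives $x\ge a_i/2-o(1)$. If $i<L$, every node of $V_{i+1}$ then has at least $a_ip_{i+1}/3=J_{i+1}$ neighbors in $A\cap V_i$.

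By induction, all nodes of $V_L$ with threshold at most $a_L/3$ are active, and so are their leaves. Altogether, $|A|=\Omega(n)$ with probability at least $1/9-o(1)\ge1/10$. So, with probability at least $1/20$ over the graph, this event has probability at least $1/20$ over the thresholds. This proves (a).

### A.3 Every other seed set starts a small cascade

Fix a graph satisfying (G1) and (G3). Fix $S$ with $|S|\le k$ such that $\Gamma(S)$ is not an $r$-clique. Since $(r+1)(1-\frac1{2m})>r$, we have $|\Gamma(S)|\le r$. So $\Gamma(S)$ spans at most $\binom r2-1$ edges. Moving a seed from a leaf to its neighbor cannot decrease the spread, so assume that no leaf is seeded.

**Hubs.** Let $U$ consist of the seeded hubs and the hubs with threshold at most $b^{4-R}$. With probability $1-e^{-\Omega(K/b)}$, we have $|U\setminus S|\le K/b$. Condition on such hub thresholds. Every hub has degree at least $b^{2R-2}$. So a hub outside $U$ cannot activate while at most $z$ core nodes are active.

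Now let $h_v=|N(v)\cap U|$. Call a labelled class *rich* if its nodes have $h_v>2K-J_0$. Each endpoint of its edge then has more than $K-2K/b$ seeded hubs, and so lies in $\Gamma(S)$. Thus there are at most $\binom r2-1$ rich classes.

Put $\lambda_v=1$ on rich classes and $\lambda_v=1-\varepsilon$ on the rest of $B$. For $P\subseteq B$ and $v\in B$, define
$$g_v(P)=\lambda_v\,\frac{h_v+|N(v)\cap P|}{d(v)}.$$
A node that is not crowded by $P$ either lies in a rich class or is below its cutoff when $U\cup P$ is active. For such a node,
$$f_v(U\cup P)\le g_v(P)=O(b^{-2}).\tag{5}$$
Each hub is adjacent to $\Delta$ classes, and each class has $b^{Q-2}d_0$ nodes. Therefore
$$\begin{aligned}\sum_{v\in B} g_v(\emptyset)&\le(1+O(b^{-3}))\,b^{Q-2}\Big((1-\varepsilon)\Delta|U|+2\varepsilon K\big(\tbinom r2-1\big)\Big)\\&\le b^{Q-2}\big(\Psi-2\varepsilon K+o(K)\big).\end{aligned}\tag{6}$$
Only core nodes contribute to this sum.

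**Exploration.** Start with $P=\emptyset$ and mark the seeds in $B$. Then repeat these steps.

1. Mark every node crowded by $P$.
2. Mark every still unmarked $v\in B$ with $\theta_v\le g_v(P)$. Call these marks *random*.
3. Stop if all marked nodes are in $P$, or $P$ has $z$ core nodes, or $P$ has $z'$ funnel nodes. Otherwise add one more marked node to $P$.

The set $P$ is always small. By (G3), the number of non-random marks is at most $k+(L+1)K=o(bK)$.

The expected number of random marks in the first pass is bounded by (6). After each pass, given the history, the thresholds of the unmarked nodes are independent and uniform on $(g_v(P),1]$. So by (5), adding $u$ to $P$ gives a neighbor $v$ a random mark with probability at most $(1+O(b^{-2}))\lambda_v/d(v)$. Non-neighbors get no mark.

Rich classes make up at most a $1/b$ fraction of the core, and $p_i/d_{i+1}=1/b$ for $1\le i<L$. By (G1), the expected numbers of random marks caused by $u$ are therefore at most the following.

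| | In the core | In the funnel |
|---|---|---|
| $u$ in the core | $1-\varepsilon+O(1/b)$ | $O(p_0/d_1)=O(b^{-Q-2})$ |
| $u$ in the funnel | $O(p_1/d_0)=O(b^{Q-R})$ | $1-\varepsilon+O(1/b)$ |

The conditional means of the random marks in the core thus sum to at most
$$b^{Q-2}(\Psi-2\varepsilon K+o(K))+(1-\varepsilon)z+O(z/b)+O(b^{Q-R}z')=z-(\varepsilon-o(1))\,b^{Q-2}K.$$
Here we used $\varepsilon z=b^{Q-2}(\Psi-\varepsilon K)-O(1)$ and $\Psi/b=o(K)$. In the funnel they sum to at most
$$(1-\varepsilon+O(1/b))z'+O(b^{-Q-2}z)=z'-(\varepsilon-o(1))\,bK.$$

Apply Freedman's inequality with $t=\varepsilon b^{Q-2}K/2$ in the core and $t=\varepsilon bK/2$ in the funnel, and add the non-random marks. With probability $1-e^{-\Omega(K)}$, fewer than $z$ core nodes and fewer than $z'$ funnel nodes are marked. The exploration then stopped because all marked nodes were in $P$.

In that case, consider $U\cup P$ together with the leaves attached to $P$. This set contains $S$. By (5) and the choice of $U$, it activates no node outside itself. It therefore contains the whole cascade, and its size is at most
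$$mK+z+z'(1+b^Q)=O(b^{R+4}).$$
The exceptional events contribute $o(1)$ to the spread. This proves (b) and completes the proof of Lemma 2. $\square$

## B Missing Proof of Lemma 3

The *trace* of a Markov chain on a set is the sequence of its visits to that set. The trace of a finite irreducible reversible chain is again irreducible and reversible, with the stationary law conditioned on that set.

Restrict $I$ to the component of the starting node, and assume that $N=|I|\ge1$. Put $t=\lceil2\sqrt N\rceil$.

**Step 1: stationary start.** We claim that any stationary reversible chain on at most $N$ states has a repeat among $X_0,\dots,X_{2t}$ with probability at least $1/8$.

Let $\pi$ be its stationary law, and let $r(u)$ be the probability of a repeat given $X_t=u$. By reversibility, the two halves of this trajectory are independent $t$-step walks from $u$.

Take independent stationary trajectories $X_0,\dots,X_t$ and $X'_0,\dots,X'_t$. Given $X_i=X'_j=u$, they form four independent walks from $u$, each of length at most $t$. Any two of these meet again with probability at most $r(u)$. So $(i,j)$ is the only pair of times at which $X$ and $X'$ agree with conditional probability at least $y_u=\max\{0,1-4r(u)\}$. These events are disjoint for different triples $(i,j,u)$. Since $y_u\le1$, Cauchy–Schwarz gives
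$$1\ge(t+1)^2\sum_u\pi(u)^2y_u\ge\frac{(t+1)^2}{N}\Big(\sum_u\pi(u)y_u\Big)^2.$$
Hence $\sum_u\pi(u)y_u\le1/2$, and so $\sum_u\pi(u)r(u)\ge1/8$.

**Step 2: start in a subset.** Now let $X$ be the trace of the random walk on $I$, with transition matrix $\mathsf P$ and stationary law $\pi$. Since $\pi$ is proportional to degree, $\pi(u)\ge n^{-2}$. Define
$$\mathsf A(u,v)=\Pr{}_u[X_0,\dots,X_{8t}\text{ are distinct and }X_{8t}=v].$$
By reversibility, $\mathsf A$ is self-adjoint on $L^2(\pi)$. We claim that for every nonempty $U\subseteq I$,
$$\langle\mathbf 1_U,\mathsf A\mathbf 1_U\rangle\le\tfrac{23}{24}\,\pi(U).\tag{7}$$

Start from $\pi$ conditioned on $U$. Let $\eta$ be the probability that there is a repeat by time $8t$ or that $X_{8t}\notin U$. By the spectral theorem, $\langle\mathbf 1_U,\mathsf P^{2j}\mathbf 1_U\rangle$ is nonincreasing in $j$. So $\Pr[X_{2j}\notin U]\le\eta$ for all $j\le4t$.

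By Markov's inequality, with probability at least $1-2\eta$ at least $2t$ of $X_2,X_4,\dots,X_{8t}$ lie in $U$. In that case the trace on $U$ makes $2t$ steps by time $8t$. Applying Step 1 to this trace gives $\eta\ge1/8-2\eta$. Thus $\eta\ge1/24$, which is (7).

**Step 3: arbitrary start.** We use the standard argument behind Cheeger's inequality. Let $\phi\ge0$ have norm 1, and put
$$\xi_-=\sum_{u,v}\pi(u)\mathsf A(u,v)\min\{\phi(u),\phi(v)\}^2.$$
Define $\xi_+$ in the same way with the maximum. Integrating (7) over the level sets of $\phi^2$ gives $\xi_-\le23/24$. Since $\mathsf A$ is self-adjoint with row sums at most 1, we have $\xi_-+\xi_+\le2$. By Cauchy–Schwarz,
$$\langle\phi,\mathsf A\phi\rangle\le\sqrt{\xi_-\xi_+}\le\sqrt{\xi_-(2-\xi_-)}\le\sqrt{1-24^{-2}}.$$
As $\mathsf A$ has nonnegative entries, the same bound holds for $\|\mathsf A\|$. For every $u\in I$,
$$\Pr{}_u[X_0,\dots,X_{8tj}\text{ are distinct}]\le(\mathsf A^j\mathbf 1)(u)\le\pi(u)^{-1/2}\|\mathsf A\|^j\le n\,(1-24^{-2})^{j/2}.$$
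This is at most $n^{-3}$ for some $j=O(\log n)$. A repeat in the trace is a repeat in the walk, so the tail bound follows. Since $Y\le n$, the bound on $\mathbb E\,Y$ follows after increasing $C$. $\square$
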